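# Random Worlds with Unary Functions: Maximum Entropy and a Convergence Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The random-worlds method assigns to a sentence $\varphi$, given a knowledge base $KB$, the limiting fraction of the $N$-element models of $KB$ in which $\varphi$ holds. Grove, Halpern, and Koller related this limit to maximum entropy when $KB$ has only unary predicates and constants, and suspected that one unary function symbol would destroy the relationship. We study knowledge bases that have any number of unary predicates, unary functions, and constants, but no equality. We first show that their worlds concentrate at the maxima of an explicit entropy function on a finite-dimensional simplex; statistical assertions with small tolerances are allowed here. The set of maxima can be large and singular, and then entropy alone does not determine the limits. Our main result is that the limits exist nevertheless. If $KB$ is first-order and satisfiable, then every first-order query over unary predicates, unary functions, and constants has a degree of belief, even if the query uses equality. The proof shows that such a $KB$, over $k$ function symbols, has asymptotically $cN^{kN}e^{h^*N}N^{\alpha}(\ln N)^{\beta}$ models of size $N$, where $h^*$ is the maximum entropy. The convergence law fails if $KB$ may use equality or a binary predicate.

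## 1. Introduction

Suppose that a genetic counselor wants to judge how likely it is that a client, Ann, has a certain trait. Much of what the counselor knows concerns relatives. For instance, nobody has the trait unless his or her mother does. The natural way to record this uses a function symbol:

$$\forall x\,(\mathit{Trait}(x)\Rightarrow \mathit{Trait}(\mathit{mother}(x))).$$

The *random-worlds method* turns such a knowledge base $KB$ into degrees of belief. It treats all models of $KB$ with domain $\{1,\ldots,N\}$ as equally likely, finds the probability of the query, and lets $N$ tend to infinity.

Grove, Halpern, and Koller (1994), henceforth GHK, analyzed the method for equality-free knowledge bases with unary predicates and constants. They summarized a world by the proportions of individuals of finitely many kinds, and proved that almost all worlds have proportions of nearly maximum entropy. The counselor's sentence is outside their language. In Section 3.2 of their paper they voice the suspicion that, given a binary predicate or a unary function symbol, no useful connection with maximum entropy remains. There is also a more basic question: once we condition on a sentence with function symbols, does the limit exist at all?

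We answer both questions for unary functions, keeping GHK's requirement that $KB$ not use equality. The connection with entropy survives, provided that Shannon's entropy is given one correction term for each function symbol. In the example, the resulting degree of belief in $\mathit{Trait}(\mathit{Ann})$ is $1-1/e$.

The corrected entropy behaves quite differently from Shannon's. Suppose the trait is always passed on, so that $\Rightarrow$ above becomes $\Leftrightarrow$. Then the entropy is the same for every frequency of the trait. If the counselor now examines $m$ people and finds the trait in $j$ of them, her degree of belief for the next person is $(j+\frac12)/(m+1)$. She learns from her sample, although failure to learn from samples is a standard objection to random worlds (Bacchus, Grove, Halpern, & Koller, 1996). With more function symbols, the entropy can be made maximal along any algebraic set of frequencies defined over the rationals. Degrees of belief then depend on the singularities of that set, and on kinds of individuals that make up a vanishing fraction of the domain.

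Our main theorem says that none of this prevents convergence. *If $KB$ is a satisfiable first-order sentence without equality, $\varphi$ is a first-order sentence with or without equality, and all their predicate and function symbols are unary, then the degree of belief in $\varphi$ given $KB$ exists.* No uniqueness or nondegeneracy assumption is made. The admissible knowledge bases form the Löb–Gurevich class, one of the maximal decidable classes of the classical decision problem (Börger, Grädel, & Gurevich, 1997).

Two earlier theorems are closest to ours. Both go beyond the 0-1 law for relational sentences (Glebskiĭ, Kogan, Liogon'kiĭ, & Talanov, 1969; Fagin, 1976). Lynch (1985) proved that sentences about unary functions have limiting *unconditional* probabilities. This is the case $KB=\mathit{true}$ of our theorem. It does not help when $KB$ has limiting probability 0, as the counselor's sentence does. Liogon'kiĭ (1969) and Grove, Halpern, and Koller (1996a) proved that *conditional* probabilities converge when $KB$ has only unary predicates. They allow equality in $KB$ and arbitrary predicates in the query, but no function symbols. We know of no earlier law that permits conditioning on arbitrary equality-free sentences with unary functions.

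Several ingredients come from elsewhere. Corrected entropies of the kind we use are familiar for random permutations and sparse random graphs (Bowen, 2010; Bordenave & Caputo, 2015). Asymptotics of the form $N^\alpha(\ln N)^\beta$ are characteristic of Laplace integrals with singular maxima, as in Bayesian statistics (Watanabe, 2009). Our main task is to bring the count of worlds within reach of such methods. This count is a sum rather than an integral, and its entropy is not analytic, or even continuous, at the boundary of the simplex.

Section 2 fixes the definitions. Section 3 develops the entropy principle, and Section 4 the convergence law. Section 5 shows that the restrictions on $KB$ are needed. Longer proofs are in the appendices.

## 2. Technical preliminaries

### 2.1 The language

A *unary vocabulary* consists of unary predicates $P_1,\ldots,P_p$, unary function symbols $f_1,\ldots,f_k$, and finitely many constants. We assume $k\ge1$. Except in Section 5, all vocabularies are unary. Terms and first-order formulas are built as usual, with no restriction on nesting or quantification. A formula is *equality-free* if it contains no equation between terms.

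In Section 3 we also allow the statistical assertions of GHK's language $\mathcal L^\approx$, with the same semantics. These compare polynomials in proportion expressions such as $\|P(x)\mid P(f(x))\|_x$, using connectives $\approx_i$ and $\preceq_i$. The $i$th connective permits an error of $\tau_i>0$, and $\vec\tau$ is the vector of these *tolerances*.

### 2.2 Degrees of belief

A *world* of size $N$ is an interpretation of the vocabulary on $\{1,\ldots,N\}$. Let $\#\mathit{worlds}^{\vec\tau}_N(\theta)$ be the number of these that satisfy $\theta$, and put

$$\Pr\nolimits_N^{\vec\tau}(\varphi\mid KB)=\frac{\#\mathit{worlds}^{\vec\tau}_N(\varphi\wedge KB)}{\#\mathit{worlds}^{\vec\tau}_N(KB)}.$$

The limit as $N\to\infty$, if there is one, is written $\Pr^{\vec\tau}_\infty(\varphi\mid KB)$. For first-order sentences the tolerances play no role, and we omit them. As in GHK, a knowledge base is *eventually consistent* if the denominator is positive for all sufficiently small $\vec\tau$ and all sufficiently large $N$.

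## 3. Degrees of belief and entropy

### 3.1 From formulas to atoms

For a word $w=j_1\cdots j_m$ over $\{1,\ldots,k\}$, let $P_{i,w}(x)$ abbreviate $P_i(f_{j_m}(\cdots f_{j_1}(x)\cdots))$. Fix a bound $d$ on the depth of terms in the formulas under consideration.

**Definition 3.1:** An *atom* is an assignment of truth values to the formulas $P_{i,w}(x)$ with $|w|\le d$. For an atom $s$, let $T_{s,j}$ be the set of atoms $t$ such that $t(P_{i,w})=s(P_{i,jw})$ for all $i$ and all $|w|<d$. For a vector $z$ indexed by the atoms, let

$$L_{s,j}(z)=\sum_{t\in T_{s,j}}z_t .$$

A nonempty set $S$ of atoms is *closed* if it meets $T_{s,j}$ for every $s\in S$ and every $j$. ∎

Every element of a world satisfies exactly one atom. If $x$ satisfies $s$, then $f_j(x)$ satisfies an atom in $T_{s,j}$. The *count vector* $n$ of a world $W$ lists the number $n_s$ of elements satisfying each atom $s$. We write $\pi(W)=n/N$. This is a point of the simplex $\Delta^K$, where $K$ is the number of atoms.

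**Lemma 3.2:** *Label the domain by atoms, with $n_s$ elements labeled $s$. The interpretations of the predicates and functions in which every element satisfies its label correspond bijectively to the ways of choosing, for each $x$ with label $s$ and each $j$, a value $f_j(x)$ with label in $T_{s,j}$. Hence the number of interpretations with count vector $n$ is*

$$\frac{N!}{\prod_s n_s!}\prod_{s,j}L_{s,j}(n)^{n_s}.\tag{1}$$

**Proof:** The labels determine the predicates, through the empty word. If the functions are chosen as described, induction on $|w|$ shows that $P_{i,w}(x)$ has the value assigned to it by the label of $x$. The converse was noted above. ∎

In particular, a vector of counts occurs in some world exactly when its support is closed.

**Definition 3.3:** The *entropy* of $u\in\Delta^K$ is

$$h(u)=-\sum_s u_s\ln u_s+\sum_{j}\sum_s u_s\ln L_{s,j}(u).$$

Terms with $u_s=0$ are zero, and the value $-\infty$ is allowed. ∎

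The first sum is Shannon's entropy. The remaining terms are at most 0, and they charge each individual for the restrictions on its function values. The function $h$ is upper semicontinuous, so it has a maximum on each nonempty compact set. By the usual bounds on multinomial coefficients, the number (1) lies between

$$(N+1)^{-K}N^{kN}e^{Nh(n/N)}\quad\text{and}\quad N^{kN}e^{Nh(n/N)}.\tag{2}$$

### 3.2 The concentration phenomenon

Let $KB$ be equality-free. Regard each $P_{i,w}$ as a new unary predicate, and conjoin to $KB$ the first-order statement that the realized atoms form a closed set. The result, $KB^\flat$, belongs to GHK's unary language. We define the *solution space* $S^{\vec\tau}[KB]$ to be their solution space for $KB^\flat$ (GHK, Definition 3.8). It is the closure of the subset of $\Delta^K$ described by the polynomial constraints that $KB^\flat$ imposes on proportions.

**Theorem 3.4:** *Let $KB$ be equality-free and eventually consistent, possibly with statistical assertions, and let $\vec\tau$ be sufficiently small. Let $h^*$ be the maximum of $h$ on $S^{\vec\tau}[KB]$, and $\mathcal M$ the set of points that attain it. Let $\mathcal O$ be an open set.*

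(a) *If $\mathcal O$ meets $\mathcal M$, then $KB$ has $N^{kN}e^{h^*N+o(N)}$ worlds of size $N$ with $\pi(W)\in\mathcal O$.*

(b) *If $\mathcal O$ contains $\mathcal M$, then the fraction of the worlds of $KB$ with $\pi(W)\in\mathcal O$ tends to 1.*

For a Boolean combination $\psi(x)$ of the formulas $P_{i,w}(x)$, let $F_\psi(u)$ be the sum of $u_s$ over the atoms that satisfy $\psi$.

**Corollary 3.5:** *In the setting of Theorem 3.4, suppose that $KB=\psi(c)\wedge KB'$, where $c$ does not occur in $KB'$, and that $\varphi(x)$ and $\psi(x)$ are such Boolean combinations. If $\mathcal M=\{v\}$ and $F_\psi(v)>0$, then*

$$\Pr\nolimits^{\vec\tau}_\infty(\varphi(c)\mid KB)=F_{\varphi\wedge\psi}(v)/F_\psi(v).$$

**Proof:** Given the rest of the world, $c$ is uniform among the elements satisfying $\psi$. The probability is therefore the expectation of $F_{\varphi\wedge\psi}/F_\psi$ at $\pi(W)$. This function is bounded, and continuous at $v$. ∎

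**Example 3.6:** Let $KB=\forall x\,(P(x)\Rightarrow P(f(x)))$. The permitted values of $(P(x),P(f(x)))$ are $11$, $01$, and $00$. Writing $a=u_{11}$, we have

$$h(u)=-u_{01}\ln\frac{u_{01}}{a}-u_{00}\ln\frac{u_{00}}{1-a}.$$

For fixed $a$, the maximum is $-(1-a)\ln(1-a)$. This is largest at $a=1-1/e$, so $\Pr_\infty(P(c)\mid KB)=1-1/e$. Shannon's entropy on the three atoms would have given $1/3$. ∎

### 3.3 Many maximum-entropy points

Without function symbols, a first-order knowledge base has only finitely many maximum-entropy points. That is no longer so here. Put $\eta(a)=a^ae^{-a}/a!$, so that $\eta(a)\sim(2\pi a)^{-1/2}$.

**Example 3.7:** Let $KB=\forall x\,(P(x)\Leftrightarrow P(f(x)))$. Ignoring constants, the number of worlds in which $P$ has $a$ elements is

$$\binom Na a^a(N-a)^{N-a}=N!\,e^N\eta(a)\eta(N-a).$$

So $a/N$ has limiting density proportional to $u^{-1/2}(1-u)^{-1/2}$, which is Jeffreys' prior. Conditioning on facts about $m$ constants gives the rule $(j+\frac12)/(m+1)$ of the introduction. Both the sum and the rule are well known in universal coding (Shtarkov, 1987; Krichevsky & Trofimov, 1981). ∎

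**Proposition 3.8:** *Let $q$ be a homogeneous integer polynomial of positive degree in the proportions of the $2^p$ truth assignments to $P_1,\ldots,P_p$. Suppose that $q$ is nonnegative on the simplex and has a zero there. Then some universal, equality-free sentence over a larger unary vocabulary has a set of maximum-entropy points that projects exactly onto the zeros of $q$ in the simplex.*

For instance, $q=(u_1u_4-u_2u_3)^2$ gives a first-order sentence under which two predicates are statistically independent in the limit. The next example shows that maximum-entropy points need not all matter equally.

**Example 3.9:** Let $KB$ say that $A,B,C$ partition the domain, that $f$ maps each part into itself, and that $g$ maps no element of $A$ into $B$. The entropy is maximal along two edges of the triangle of proportions, those on which $A$ or $B$ has proportion 0. The number of worlds with parts of sizes $a,b,N-a-b$ is

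$$N!\,e^NN^N\,\eta(a)\eta(b)\eta(N-a-b)\,(1-b/N)^a .$$

For $1\ll a\ll N$, the sum over $b$ is asymptotically $N^{2N}\sqrt N/(2\sqrt\pi\,a)$. Summing over $a$ produces a factor $\ln N$. Thus $\ln a/\ln N$ is asymptotically uniform on $[0,1]$, and almost all worlds lie near the corner where the two edges meet. ∎

## 4. The convergence law

We can now state the main results.

**Theorem 4.1:** *Over a unary vocabulary, let $KB$ be a satisfiable, equality-free first-order sentence, and let $\varphi$ be any first-order sentence, possibly with equality. Then $\Pr_\infty(\varphi\mid KB)$ exists.*

**Theorem 4.2:** *For $KB$ as in Theorem 4.1, there are a real $c>0$, a rational $\alpha$, and an integer $\beta\ge0$ such that*

$$\#\mathit{worlds}_N(KB)\sim c\,N^{kN}e^{h^*N}N^\alpha(\ln N)^\beta,$$

*where $h^*$ is the maximum entropy on the solution space of $KB$.*

### 4.1 Counting worlds

A *description* consists of a closed set $S$, listing the atoms that are realized, together with an atom $s(c)\in S$ for each constant $c$. The truth of an equality-free first-order sentence depends only on the description of a model. Every description has worlds of all sizes $N\ge|S|$. So a satisfiable $KB$ is eventually consistent, and is equivalent to a disjunction of mutually exclusive descriptions.

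Fix a closed set $S$. From now on vectors are indexed by $S$, the other coordinates being zero. Let $\Lambda_N$ be the set of vectors of *positive* integers with sum $N$.

**Definition 4.3:** A *tame weight* is a semi-algebraic function $Q:(0,\infty)^S\to(0,\infty)$ such that, for some constant $A$,

$$|\ln Q(z)-\ln Q(z')|\le A\max_s|\ln z_s-\ln z'_s|\quad\text{for all }z,z'.$$

For such a $Q$, let

$$Z_N(Q)=\sum_{n\in\Lambda_N}Q(n)\,\frac{N!}{\prod_sn_s!}\prod_{s,j}L_{s,j}(n)^{n_s},$$

and let $\mu_N$ be the probability distribution on $\Lambda_N$ proportional to the summands. ∎

By Lemma 3.2, a description has $Z_N(Q)$ worlds, where $Q(n)=\prod_cn_{s(c)}$.

**Theorem 4.4:** *Let $S$ be closed, let $Q$ be a tame weight, and let $h^*$ be the maximum of $h$ on points with support contained in $S$.*

(a) *For every $\delta>0$ there is a $B$ such that, for all large $N$, with $\mu_N$-probability at least $1-\delta$,*

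$$n_s\le B\,L_{s,j}(n)\quad\text{for all }s\in S\text{ and all }j.\tag{3}$$

(b) *$Z_N(Q)\sim cN^{kN}e^{h^*N}N^\alpha(\ln N)^\beta$ for some $c>0$, rational $\alpha$, and integer $\beta\ge0$.*

Theorem 4.2 follows by summing over descriptions. So does Theorem 4.1 for equality-free queries, since a bounded ratio of two such expressions converges.

Part (a) is the key to part (b). It says that the expected number of preimages of an element stays bounded, however rare the element's atom is. The proof compares a count vector with those obtained by changing the atom of one individual, and proceeds from the most common atom to the rarest. The bound has two consequences. First, the summand varies slowly in every large coordinate, so those coordinates can be integrated rather than summed. Second, the logarithms in the entropy can be grouped so that, for the large coordinates, their arguments stay in a compact subset of $(0,\infty)$. The integrals then belong to subanalytic geometry, which rules out oscillation.

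### 4.2 Queries with equality

With equality, a query can count preimages and detect cycles, so its truth is no longer determined by the count vector. Fix a description, and let $p(n)$ be the probability of $\varphi$ given the description and the count vector $n$. A *monomial* is a product of integer powers, possibly negative, of the quantities $n_s$ and $L_{s,j}(n)$ for $s\in S$.

**Lemma 4.5:** *Suppose that a sequence of count vectors satisfies (3) with a fixed $B$, and that every monomial converges in $[0,\infty]$ along it. Then $p(n)$ converges along the sequence.*

**Proof of Theorem 4.1:** The probability of each description given $KB$ converges, by Theorem 4.2. It therefore suffices to fix a description, with weight $Q(n)=\prod_c n_{s(c)}$, and show that the $\mu_N$-expectation of $p$ converges.

Given $\delta>0$, take $B$ from Theorem 4.4(a). Send each vector satisfying (3) to the list of the values of its monomials, a point of the compact metrizable space $[0,\infty]^{\mathbb N}$. Lemma 4.5, applied also to interleavings of two sequences with the same limit, shows that $p$ extends continuously to the closure of the image. By the Stone–Weierstrass theorem, $p$ is within $\delta$, on these vectors, of a polynomial in finitely many quantities $m/(1+m)$ with $m$ a monomial.

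Truncate this polynomial to the range $[0,1]$ and call the result $G$. Then $Q\cdot(1+G)$ is a tame weight. The expectation of $1+G$ is $Z_N(Q\cdot(1+G))/Z_N(Q)$. This ratio lies in $[1,2]$, so it converges by Theorem 4.4(b). For large $N$, the expectations of $p$ and $G$ differ by at most $2\delta$. Since $\delta$ was arbitrary, the expectation of $p$ converges. ∎

The theorem shows that the Bayesian behavior of Example 3.7 is general.

**Corollary 4.6:** *For $KB$ as in Theorem 4.1, the distribution of $\pi(W)$ converges weakly to a probability measure $\nu$ on the maximum-entropy points. If $c_1,\ldots,c_m$ are distinct constant symbols not in $KB$, the degree of belief that they satisfy atoms $s_1,\ldots,s_m$ is $\int u_{s_1}\cdots u_{s_m}\,d\nu(u)$.*

**Proof:** For each $N$, these probabilities are the moments of $\pi(W)$. They converge by Theorem 4.1, and moments determine a measure on a compact set. Theorem 3.4(b) locates the support. ∎

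## 5. Beyond equality-free unary knowledge

Theorem 4.1 requires that $KB$ be first-order, equality-free, and unary. None of these requirements can simply be dropped. With statistical assertions, degrees of belief can fail to exist as the tolerances tend to zero, even without function symbols (GHK, Example 4.3).

With equality, one function suffices for nonconvergence. Let $KB$ say that $f(f(x))=x$ for all $x$, and that $f$ has at most one fixed point. It has models of every size, and in them $\exists x\,f(x)=x$ holds exactly when $N$ is odd.

Binary predicates are known to cause nonconvergence and undecidability (Liogon'kiĭ, 1969; Grove, Halpern, & Koller, 1996b). The following equality-free example shows which step of our argument fails: the counts no longer vary slowly.

**Example 5.1:** Let $R$ be binary, let $A=\{x:R(x,x)\}$, and let $B$ be the complement of $A$. Let $\theta$ say that $R$ holds on all of $A\times A$ and nowhere on $B\times B$. If $|A|=a=N/2+t$ and $|B|=b=N/2-t$, then $\theta$ has $\binom Na4^{N^2/4-t^2}$ worlds. Consider the sentences

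$$\begin{aligned}
E_0&=\exists y\in B\ \forall x\in A\ R(x,y),\\
E_1&=\exists x\in A\ \forall y\in B\ R(y,x),\\
E_2&=\exists y\in B\ \forall x\in A\ R(y,x).
\end{aligned}$$

Given $\theta$ and $a$, their probabilities are at most $b2^{-a}$, $a2^{-b}$, and $b2^{-a}$, and are asymptotic to these values for bounded $t$. The first is independent of the other two, and $E_1\wedge E_2$ is negligible. Given $\theta\wedge E_0\wedge(E_1\vee E_2)$, the odds in favor of $E_2$ are therefore

$$\sum_t4^{-t^2-t}\Big/\sum_t4^{-t^2}+o(1),$$

where $t$ ranges over $\mathbb Z+N/2$. They tend to $\sqrt2\,\rho$ for even $N$ and to $\sqrt2/\rho$ for odd $N$, where $\rho=1.5029\ldots/1.5078\ldots\ne1$. ∎

## 6. Conclusion

In the absence of equality, unary function symbols fall within the scope of maximum entropy, and first-order knowledge bases that use them give a degree of belief to every first-order query over a unary vocabulary. They also add a good deal of expressive power. A qualitative statement about functions can encode a polynomial statistical constraint, or a prior under which the agent learns.

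We have proved that the limits exist, but we have not given an algorithm for computing them. Such an algorithm would have to compare transcendental entropies and determine the exponents $\alpha$ and $\beta$. We have also not treated queries with non-unary predicates.

## Appendix A. Proofs for Section 3

**Proof of Theorem 3.4:** We apply to $KB^\flat$ the following facts from GHK (Lemma B.5, and Theorem B.2 with its proof). The point of every model lies in the solution space. For sufficiently small $\vec\tau$, the solution space is the closure of a semi-algebraic set $X$. Every $u\in X$ is the limit of points of models of size $N$, one for each large $N$, that have the same support as $u$. In particular, points of $X$ have closed support, so $h$ is finite on $X$ and $h^*$ is finite.

For (a), the upper bound follows from (2), since there are polynomially many count vectors and interpretations of the constants.

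For the lower bound, let $v\in\mathcal M\cap\mathcal O$. The Curve Selection Lemma (GHK, Lemma B.3) gives a continuous semi-algebraic curve $u(t)$ with $u(0)=v$ and $u(t)\in X$ for $t>0$. We claim that $h(u(t))\to h(v)$ as $t\to0$. If $v_s>0$, then $L_{s,j}(v)>0$ because $h(v)$ is finite, so $u_s\ln L_{s,j}(u)$ is continuous at $v$. If $v_s=0$, then $u_s(t)$ is either zero for all small $t$ or positive for all small $t>0$. In the second case $L_{s,j}(u(t))$ is positive too. Being semi-algebraic, these functions satisfy $u_s(t)\le t^a$ and $L_{s,j}(u(t))\ge t^b$ for some $a,b>0$ and all small $t$. Thus $u_s\ln L_{s,j}(u)\to0$, which proves the claim.

Hence $X\cap\mathcal O$ has points of entropy arbitrarily near $h^*$. Since $h$ is continuous on points with a given closed support, the approximating models of $KB^\flat$ also have entropy near $h^*$. By Lemma 3.2, every interpretation of the predicates and functions with such a count vector becomes a world of $KB$ for a suitable choice of the constants. Now (2) gives the lower bound.

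For (b), the set $S^{\vec\tau}[KB]\setminus\mathcal O$ is compact, so by upper semicontinuity $h$ is bounded away from $h^*$ on it. By (2) and part (a), its worlds form an exponentially small fraction. ∎

**Proof of Proposition 3.8:** Call a truth assignment to $P_1,\ldots,P_p$ a *color*. Write $q(n)=\sum q_{i_1\cdots i_m}n_{i_1}\cdots n_{i_m}$, summed over $m$-tuples of colors, with integer coefficients. Choose an integer $b$ greater than their absolute values. Add functions $f,g_1,\ldots,g_m$, and enough new predicates that they have at least $2b$ truth assignments, listed in a fixed order.

Let $KB$ say two things of every $x$. First, $f(x)$ has the color of $x$. Second, if $g_1(x),\ldots,g_m(x)$ have colors $i_1,\ldots,i_m$, then $x$ satisfies one of the first $b-q_{i_1\cdots i_m}$ assignments to the new predicates. The number of worlds with color counts $n$ is

$$\frac{N!}{\prod_i n_i!}\prod_in_i^{n_i}\cdot(bN^m-q(n))^N=N^{(m+1)N}\,(b-q(n/N))^N\,N^{O(1)}.$$

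So $h^*=\ln b$, and by Theorem 3.4(a) every maximum-entropy point projects to a zero of $q$. Conversely, let $q(v)=0$ and take color counts with $n/N\to v$. By (2), there are points of the solution space that project to $n/N$ and have entropy $\ln b-o(1)$. Any accumulation point of these projects to $v$, and has maximum entropy by upper semicontinuity. ∎

## Appendix B. Proofs for Section 4.1

We call a set or function *subanalytic* if it is first-order definable, with real parameters, in the ordered real field expanded by the restrictions of analytic functions to compact boxes. (The full name is "globally subanalytic".) Semi-algebraic functions are subanalytic, as is the restriction of $\ln$ to a compact subinterval of $(0,\infty)$. A function is *constructible* if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions. We use three published facts.

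**(F1)** (van den Dries, 1986) A subanalytic subset of $\mathbb R$ is a finite union of points and intervals. A subanalytic function of one variable $t$ is, for large $t$, a power of $t$ times a convergent power series in $t^{-1/p}$, for some integer $p\geq 1$, all exponents being rational. Consequently a constructible function of one variable is either eventually zero or asymptotic to $ct^\alpha(\ln t)^\beta$, with $c\ne0$, $\alpha$ rational, and $\beta\ge0$ an integer.

**(F2)** (Comte, Lion, & Rolin, 2000; Cluckers & Miller, 2011) If $F(x,z)$ is subanalytic, and integrable in $z$ for each $x$, then $\int F(x,z)\,dz$ is a constructible function of $x$.

**(F3)** (The preparation theorem of Lion & Rolin, 1997, on a cell unbounded in both variables.) If $F(t,N)$ is subanalytic, then for large $t$ and $N>\kappa(t)$,

$$F(t,N)=A(t)\,(N-\theta(t))^a\;U\!\left(\phi_1(t),\ldots,\phi_m(t),\Big(\frac{C(t)}{N-\theta(t)}\Big)^{1/p}\right).$$

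Here $a$ is rational, $p$ is a positive integer, and $\kappa,A,\theta,C,\phi_i$ are subanalytic. The arguments of $U$ range over a bounded set, and $U$ is analytic and nonzero on its closure.

**Lemma B.1:** *Let $E\subseteq\mathbb R\times\mathbb R^m$ be subanalytic, with bounded fibers $E_N$. Let $a>0$ and $g$ be subanalytic functions on $E$ that are bounded on each fiber. Then, as $N\to\infty$, the integral $\int_{E_N}ae^{-g}\,dz$ is either eventually zero or asymptotic to*

$$c\,e^{-\gamma(N)}N^\alpha(\ln N)^\beta,$$

*where $c>0$, $\gamma$ is subanalytic, $\alpha$ is rational, and $\beta\ge0$ is an integer.*

**Proof:** A subanalytic set has positive measure exactly when it has nonempty interior, which is a first-order condition. So by (F1) we may assume that $E_N$ has positive measure for all large $N$. For the same reason, the essential infimum $\gamma(N)$ of $g$ on $E_N$ is subanalytic. Let $V(t,N)$ be the integral of $a$ over the part of $E_N$ where $g\le\gamma(N)+t$. Then

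$$\int_{E_N}ae^{-g}\,dz=e^{-\gamma(N)}\int_0^\infty e^{-t}V(t,N)\,dt.$$

The function $V$ is positive for $t>0$, nondecreasing in $t$, and constructible by (F2). It is at most $\int_{E_N}a$, which is bounded by a power of $N$.

Apply (F3) to the finitely many subanalytic functions in an expression for $V$, and substitute the expansions (F1) for the functions of $t$ alone. Put $u=t^{-1/p}$ and $v=(t^q/N)^{1/p}$, with $q$ large and $p$ sufficiently divisible. For large $t$ and $N>t^{q+1}$, each of these functions is then either zero, or a Laurent monomial in $u,v$ times a function that is analytic and nonzero at $(0,0)$. On this region, therefore,

$$V(t,N)=N^\alpha t^b\sum_{i,j}U_{ij}(u,v)(\ln N)^i(\ln t)^j,$$

a finite sum with each $U_{ij}$ analytic at $(0,0)$. Since $V>0$, we may divide out a power of $v$, changing the rationals $\alpha$ and $b$, so that some $U_{ij}(u,0)$ is not identically zero. Let $\beta$ be the largest $i$ for which this happens. By (F1), $\sum_jU_{\beta j}(t^{-1/p},0)(\ln t)^j$ is nonzero for all $t\ge T$, for some large $T$.

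Write $\bar V=V/(N^\alpha(\ln N)^\beta)$. For $T\le t\le(\ln N)^2$, we have $v\le N^{-1/(2p)}$ once $N$ is large. It follows that $\bar V(t,N)\le t^{C}$ in this range, for a constant $C$, and that $\bar V(t,N)$ has a positive limit for each fixed $t\ge T$. For fixed $t<T$, it is bounded by $\bar V(T,N)$ and so has a finite limit by (F1). The range $t>(\ln N)^2$ contributes $N^{O(1)}e^{-(\ln N)^2}=o(1)$ to $\int e^{-t}\bar V\,dt$. By dominated convergence, this integral has a finite positive limit. ∎

**Proof of Theorem 4.4:** Let $\sigma=|S|$. For a positive real vector $z$ with sum $N$, define

$$m_s=N\prod_j\frac{L_{s,j}(z)}{N},\qquad y_s=\frac{z_s}{m_s},\qquad w(z)=\prod_s\frac{m_s^{z_s}}{\Gamma(z_s+1)}.$$

Note that $m_s\le L_{s,j}(z)\le N$ for each $j$. We have $Z_N(Q)=N!\,N^{(k-1)N}\sum_nQ(n)w(n)$, so $\mu_N$ is proportional to $Qw$. Put

$$Y_N=e^{-(1+h^*)N}\sum_{n\in\Lambda_N}Q(n)w(n).$$

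Then $Z_N(Q)\sim\sqrt{2\pi N}\,N^{kN}e^{h^*N}Y_N$. For (b) we must show that $Y_N\sim cN^\alpha(\ln N)^\beta$.

*Step 1: Polynomial bounds.* On $\Lambda_N$, both $Q$ and $1/Q$ are bounded by powers of $N$. Let $v$ be a point of entropy $h^*$ with support contained in $S$, and choose $n\in\Lambda_N$ with $n=Nv+O(1)$. If $v_s>0$, then $L_{s,j}(v)>0$ for all $j$, and the terms for $s$ in $Nh(n/N)$ differ from those in $Nh(v)$ by $O(1)$. If $v_s=0$, they are $O(\ln N)$, since $n_s=O(1)$ and $L_{s,j}(n)\ge1$. By (2), for some $C$ and all large $N$,

$$N^{-C}\le Y_N\le N^C.\tag{4}$$

It also follows that $h(n/N)\ge h^*-1$ with $\mu_N$-probability tending to 1.

*Step 2: Typical vectors.* Fix a small $\delta>0$ and put $R=4\sigma^2/\delta$. Let $\ell\ge2\sigma$ be an integer, to be chosen later, and let $e_s$ denote a unit vector. Call $n\in\Lambda_N$ *typical* if $h(n/N)\ge h^*-1$ and

$$\mu_N(n+\xi)\le R\,\mu_N(n)$$

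for each $\xi$ of the form $e_s-e_t$ or $\ell(e_s-e_t)$ with $n+\xi\in\Lambda_N$. For a given $\xi$, the vectors that violate this inequality have total probability at most $\sum_n\mu_N(n+\xi)/R\le1/R$. So for large $N$, a vector is typical with probability at least $1-\delta$.

We claim that there is a $B\ge 1$, independent of $N$ and $\ell$, such that for large $N$ every typical $n$ satisfies (3) and

$$1/B\le y_s\le B\quad\text{whenever }n_s\ge2.\tag{5}$$

Let $n_r$ be a largest coordinate, so that $n_r\ge N/\sigma\geq 2$. Shannon's entropy is at most $\ln\sigma$ and all other terms of $h$ are nonpositive. Hence $(n_r/N)\ln(m_r/N)\ge h^*-1-\ln\sigma$. So $m_r/N$, and with it $y_r$, lies between two positive constants.

For $t\in S$, let

$$D_t=\sum_{(u,j):\,t\in T_{u,j}}\frac{n_u}{L_{u,j}(n)}.$$

Suppose that $n_t\ge2$ and $s\ne t$, and let $n'=n+e_s-e_t$. Then

$$\frac{w(n')}{w(n)}=\frac{n_t}{m_t(n)}\cdot\frac{m_s(n)}{n_s+1}\cdot\prod_{u,j}\left(\frac{L_{u,j}(n')}{L_{u,j}(n)}\right)^{n'_u}.$$

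A sum $L_{u,j}$ can decrease only if $t\in T_{u,j}$. In that case $L_{u,j}(n)\ge2$, and it is multiplied by at least $1-1/L_{u,j}(n)\ge e^{-2/L_{u,j}(n)}$. Since $n'_u\le2n_u$, the displayed ratio is at least $y_te^{-4D_t}/(2y_s)$. Also $Q(n')\ge2^{-A}Q(n)$. Typicality now gives

$$y_t\le2^{A+1}R\,y_s\,e^{4D_t}\qquad(n_t\ge2),\tag{6}$$

and this holds trivially for $s=t$.

Let $\rho_t=\max_jn_t/L_{t,j}(n)$. If $n_t=1$, then $\rho_t\le1$. Otherwise $\rho_t\le y_t\le C'e^{4D_t}$ for a constant $C'$, by (6) with $s=r$. A term of $D_t$ with $n_u\le n_t$ is at most 1, because its denominator is at least $n_t$. Therefore

$$D_t\le k\sigma\max\big(\{1\}\cup\{\rho_u:n_u>n_t\}\big).$$

Going through the atoms in order of decreasing $n_t$, we obtain constant bounds on every $D_t$ and $\rho_t$ in at most $\sigma$ steps. This proves (3). Taking $s=r$ in (6) gives the upper bound in (5), and taking $t=r$ gives the lower bound. This proves the claim, and with it part (a).

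*Step 3: Slow variation.* In this step the implied constants may depend on $\delta$, but not on $\ell$ or $N$. Put $M=\ell^2$. Call a coordinate of $n$ *large* if it exceeds $M$, and *small* otherwise. Let $n$ be typical. Let $z$ be a real vector with the same sum and the same small coordinates, and with $\|z-n\|_\infty\le\ell$. We claim that

$$\left|\ln\frac{Q(z)w(z)}{Q(n)w(n)}\right|=O(\|z-n\|_\infty/\ell).\tag{7}$$

Each coordinate of $z$, and hence each $L_{u,j}(z)$, is within a factor 2 of its value at $n$. With $N$ held fixed,

$$\partial_s\partial_t\ln w=\sum_{j:\,t\in T_{s,j}}\frac1{L_{s,j}}+\sum_{j:\,s\in T_{t,j}}\frac1{L_{t,j}}-\sum_{(u,j):\,s,t\in T_{u,j}}\frac{z_u}{L_{u,j}^2}-[s=t]\,(\ln\Gamma)''(z_s+1).$$

If the coordinates $s$ and $t$ are large, every $L$ that appears is at least $M/2$. By (3), $z_u/L_{u,j}\le4B$. Also $0<(\ln\Gamma)''(z_s+1)\le 1/z_s$. So these second derivatives are $O(1/M)$.

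For $\xi=e_s-e_t$, with both coordinates large, Taylor's theorem gives

$$\ln w(n+\ell\xi)-\ln w(n)=\ell\,\partial_\xi\ln w(n)+O(1).$$

By typicality, the left side is at most $\ln R+A\ln2$. The same holds for $-\xi$, so $|\partial_\xi\ln w(n)|=O(1/\ell)$. A second use of Taylor's theorem, together with the tameness of $Q$, proves (7).

Call a typical vector *good* if none of its coordinates lies in $(M,M+\sigma]$. Suppose that $n$ is typical and $n_s$ lies in this interval. Let $n_r$ be a largest coordinate; then $r\ne s$ for large $N$. By (7), each of the $\ell$ vectors $n+i(e_s-e_r)$, for $0\le i<\ell$, has probability at least a constant times $\mu_N(n)$. Any given vector arises in this way at most $\sigma^3$ times, since $s$, $r$, and $n_s$ determine $i$. So the typical vectors that are not good have probability $O(1/\ell)$. We take $\ell$ large enough that good vectors have probability at least $1-2\delta$.

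*Step 4: From sums to integrals.* Divide $\Lambda_N$ into classes according to the set $I$ of large coordinates and the values of the small ones. The number of classes is bounded independently of $N$, and $I$ is nonempty for large $N$. Fix a class and an index $s_0\in I$.

Consider the affine space of real vectors with sum $N$ and the prescribed small coordinates. We use Lebesgue measure in the coordinates $z_s$ with $s\in I\setminus\{s_0\}$. (If there are none, we integrate over a dummy variable in $[0,1]$.) The space is tiled by *cells* of measure 1, one for each integer point $n$, given by $n_s\le z_s<n_s+1$ for $s\in I\setminus\{s_0\}$. On such a cell, $n_{s_0}-\sigma\le z_{s_0}\le n_{s_0}$. Define

$$a=Q(z)\prod_{s\notin I}\frac{m_s^{z_s}}{z_s!}\prod_{s\in I}(2\pi z_s)^{-1/2},\qquad g=(1+h^*)N-\sum_{s\in I}z_s(1-\ln y_s).$$

When all the coordinates in $I$ are at least $M/2$, Stirling's formula gives

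$$e^{-(1+h^*)N}Q(z)w(z)=(1+O(1/M))\,ae^{-g}.\tag{8}$$

The function $a$ is semi-algebraic in $(N,z)$, because the exponents $z_s$ for $s\notin I$ are fixed integers.

Put $B'=2^{k+1}B$. Let $E_N$ be the set of points $z$ of the affine space such that $z_s\ge M+1$ for all $s\in I$, and such that every $z'$ in the space with $\|z'-z\|_\infty\le\sigma$ satisfies

$$y_s(z')\in[1/B',B']\ \ (s\in I),\qquad\left|\ln\frac{a(z')}{a(z)}-g(z')+g(z)\right|\le\delta.$$

For such pairs, $a(z')/a(z)$ lies in a compact subinterval of $(0,\infty)$ that does not depend on $N$. Thus logarithms are needed only on fixed compact intervals. So the family $E_N$, for real $N$, is subanalytic, and $g$ is subanalytic on it.

By (5), (7), and (8), if $\ell$ is large enough then $E_N$ contains the cell of every good vector in the class. Conversely, suppose that the cell of an integer point $n$ meets $E_N$. Then $n$ belongs to the class. On the intersection, $ae^{-g}$ is within a factor $e^{2\delta}$ of $e^{-(1+h^*)N}Q(n)w(n)$, again for large $\ell$. Now fix $\ell$, and let $J_N$ be the sum over all classes of $\int_{E_N}ae^{-g}\,dz$. For large $N$,

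$$e^{-2\delta}(1-2\delta)\,Y_N\le J_N\le e^{2\delta}\,Y_N.\tag{9}$$

*Step 5: Conclusion.* Apply Lemma B.1 to each of these integrals. By (F1), each function $\gamma$ either has a finite limit or tends to $\pm\infty$ like a positive power of $N$. By (4) and (9), the limit $-\infty$ is impossible, and the integrals with limit $+\infty$ contribute $o(J_N)$. Hence $J_N\sim c_\delta N^\alpha(\ln N)^\beta$ with $c_\delta>0$.

By (9), the upper and lower limits of $Y_N/(N^\alpha(\ln N)^\beta)$ are positive and finite, and their ratio is at most $e^{4\delta}/(1-2\delta)$. In particular, $\alpha$ and $\beta$ do not depend on $\delta$. Letting $\delta\to0$ proves (b). ∎

## Appendix C. Proofs for Section 4.2

The argument follows the general plan of Lynch (1985), separating the neighborhoods that occur many times from a bounded number of exceptional ones. Here trees, as well as cycles, can be exceptional, because the atoms may have sizes of different orders.

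**Proof of Lemma 4.5:** We may assume that $B\ge1$. Fix the *class* of $n_s$ elements that satisfy each atom $s$. By Lemma 3.2, the function values are independent. For $x$ in class $s$, the value $f_j(x)$ is uniform on a union of classes, its *target*, of size $L_{s,j}$.

Each $n_s$ is eventually constant or tends to infinity. So the probability of each set of equalities among the constants converges, and we may condition on one such set. By symmetry we may then fix the denotations of the constants. We split each off as a class of size one, and discard classes that become empty. The hypotheses still hold for the new classes.

*Patterns.* View a world as a directed multigraph with a $j$-edge from each $x$ to $f_j(x)$. Distances and cycles ignore direction, and loops and pairs of parallel edges count as cycles. A *pattern* is a finite multigraph of this kind whose vertices are labeled by classes, and in which each vertex has at most one outgoing $j$-edge, ending in its target. Writing $s(x)$ for the label of $x$, let

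$$\mathrm{wt}(H)=\prod_{x\in H}n_{s(x)}\Big/\prod_{j\text{-edges }(x,y)\text{ of }H}L_{s(x),j}.$$

This monomial bounds the expected number of copies of $H$. A connected pattern is *common* if its weight tends to infinity, and *rare* if its weight has a finite limit.

By (3), attaching a new vertex by one edge multiplies the weight by at most $B$. Adding an edge between existing vertices does not increase it. So if $H$ is connected and contains a nonempty connected pattern $H'$, then

$$\mathrm{wt}(H)=O(\mathrm{wt}(H')).\tag{10}$$

Every cycle is rare. To see this, delete one of its edges, build the remaining path starting from the head of that edge, and note that the class of the head is no larger than the edge's target.

*Balls and their moments.* An *$r$-ball* is a pattern with a center, in which all vertices are within distance $r$ of the center and those at smaller distance have all $k$ outgoing edges. The $r$-ball of an element of a world is the pattern induced on the elements within distance $r$ of it. For a ball $\mathfrak b$ of a given radius, let $X_{\mathfrak b}$ count the elements whose ball of that radius is isomorphic to $\mathfrak b$.

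A product of such variables counts tuples of centers. Sort the tuples by the way their balls overlap; there are finitely many possibilities. Fix one, and let $H$ be the union of the balls. Once the vertices of $H$ have been placed in the domain, the event that the balls are as prescribed is a conjunction of conditions on separate function values. If $H$ has a $j$-edge from $x$, then $f_j(x)$ is prescribed. Otherwise $f_j(x)$ must avoid a prescribed set of vertices of $H$. For $x$ outside $H$, this set is the union of the interiors of the balls. The contribution to the expectation is therefore a constant times $\mathrm{wt}(H)$ times finitely many factors of the forms

$$1-c/n_s,\qquad1-c/L_{s,j},\qquad(1-c/L_{s,j})^{n_s-c'},\tag{11}$$

with fixed integers $c,c'$. Each factor converges. For the last, if $L_{s,j}$ is bounded then so is $n_s$, and the factor is eventually constant. Otherwise it tends to $\exp(-c\lim n_s/L_{s,j})>0$.

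By Gaifman's theorem (Gaifman, 1982), applied with the functions represented by their graphs, there is an $r\ge1$ such that $\varphi$ is equivalent to a Boolean combination of sentences of the following form: there are $m$ elements that satisfy $\chi(x)$ and whose pairwise distances exceed a given number. That number is at most $2r$, and the truth of $\chi(x)$ depends only on the $r$-ball of $x$.

*Common balls.* Suppose that $\chi$ holds in some common $r$-ball. Extend it to a $2r$-ball $\mathfrak b$ by repeatedly supplying the missing outgoing edges. Send each to a new vertex, in a class that has positive limiting proportion within the target. Then $\mathfrak b$ is common.

By (10), all classes that occur in $\mathfrak b$ are unbounded. So are the targets that contain them and, by (3), the targets of their elements. Hence the factors (11) for $\mathfrak b$ have positive limits, and for two disjoint copies of $\mathfrak b$ the limits multiply. By (10), overlapping copies contribute $O(\mathrm{wt}(\mathfrak b))$ to the second moment. Thus $\mathbb EX_{\mathfrak b}\to\infty$ and $\mathbb EX_{\mathfrak b}^2\sim(\mathbb EX_{\mathfrak b})^2$, so $X_{\mathfrak b}\to\infty$ in probability. Each of these centers has only $|\mathfrak b|$ elements within distance $2r$. The Gaifman sentence for $\chi$ therefore has probability tending to 1.

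*Rare balls.* Call an element *special* if its $r$-ball is rare. For the remaining Gaifman sentences, every witness is special.

The $r$-ball of a special element either contains a cycle of length at most $2r+1$, or is a rare rooted tree of depth at most $r$. Finitely labeled rooted trees of bounded depth are well-quasi-ordered by root-preserving inclusion, by induction on depth using Higman's lemma (Higman, 1952). So there are only finitely many minimal rare trees of depth at most $r$. Hence every special element is within distance $r$ of a copy of one of finitely many rare patterns. Attaching paths to these patterns and using (10), we see that for every fixed $r'$, the expected number of elements within distance $r'$ of a special element is bounded.

Given $\delta>0$, choose $J$ so that, with probability at least $1-\delta$, there are at most $J$ special elements. Put $r'=2r(J+1)$. Link two special elements when their distance is at most $2r$, and call the resulting components *clusters*. If there are at most $J$ special elements, the $r'$-ball of a special element determines its cluster, including the $r$-balls of the members and those distances between them that are at most $2r$. So the numbers of special elements with each $r'$-ball determine the number of clusters of each kind. These in turn determine the truth of the remaining Gaifman sentences.

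Choose $b$ so that, with probability at least $1-\delta$, the $r'$-balls of all special elements have at most $b$ vertices. Let $\mathcal F$ be the finite set of $r'$-balls with at most $b$ vertices whose central $r$-ball is rare. With probability at least $1-2\delta-o(1)$, the truth value of $\varphi$ is a fixed function of the integer vector $(X_{\mathfrak b})_{\mathfrak b\in\mathcal F}$. It remains to show that this vector converges in distribution.

Its mixed moments converge. Indeed, every component of a union of balls from $\mathcal F$ is rare by (10), so the weight of the union has a finite limit, as do the factors (11).

Next, suppose that $\sum_{\mathfrak b\in\mathcal F}X_{\mathfrak b}\ge bm$. We can greedily select $m$ of the centers at pairwise distances greater than $r'\ge2r$. Their $r$-balls are disjoint copies of rare patterns from a fixed finite list. By independence, the expected number of unordered families of $m$ such disjoint copies is at most $C^m/m!$, for a constant $C$. So the vector has uniformly bounded exponential moments. Its limiting moments therefore determine a unique distribution, to which it converges.

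It follows that the upper and lower limits of $p(n)$ differ by at most $4\delta$. Since $\delta$ was arbitrary, $p(n)$ converges. ∎
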